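# Routing Is Harder Than Eviction: Nearly Tight Competitive Ratios for KV Cache-Aware Load Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM serving system must decide which worker receives each query and what each worker evicts from its KV cache. Wu, Silwal, and Zhang (2026) modeled these decisions as one online makespan problem, but their guarantees concern eviction on a single worker. We determine the competitive ratio of the routing problem. Consider $M\ge2$ workers with $B\ge\operatorname{polylog}M$ tokens of cache each, and let $K=MB$. When workers run the standard Leaf-LRU rule, the optimal randomized ratio is $K^{1\pm o(1)}$, even though the offline router must use the same rule. A pooled cache of the same total size has ratio $\Theta(\log K)$. Better eviction cannot remove this exponential gap. For $B=M^{o(1)}$, the optimal ratio is $K^{1\pm o(1)}$ for randomized routers and $K^{2-o(1)}$ for deterministic routers, and both lower bounds hold even if eviction is clairvoyant. The proofs embed Boolean circuits in a prefix tree and use a polynomial code to make one wrong guess force changes on $M^{1-o(1)}$ workers.

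## 1 Introduction

Prefix caching lets a worker skip the part of a query that it has already processed (Kwon et al., 2023; Zheng et al., 2024). With several workers, this saving is available only where the prefix is stored. A routing decision therefore determines both the present load and the cost of later queries.

Wu et al. (2026) formalized this interaction. Each worker updates its cache by an eviction rule, and the router minimizes the largest accumulated service time. For one worker, they showed that Leaf-LRU (L-LRU) has a linear competitive ratio, while their randomized rule RLT has a logarithmic one. Their learning-based router LBGR is evaluated experimentally. This leaves open the central question of their model: how close can an online router come to the optimal makespan?

We answer it with the following bounds. The lower bounds assume $B\ge\operatorname{polylog}M$. Stable rules, defined in Section 3, include L-LRU and RLT.

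| Setting | Randomized | Deterministic |
|---|---|---|
| Eviction in one pooled cache (known) | $\Theta(\log K)$ | $K$ |
| Routing over L-LRU, lower bound | $BM^{1-o(1)}$ | $BM^2/\operatorname{polylog}M$ |
| Routing over any stable rule, lower bound | $M^{1-o(1)}$ | $M^2/\operatorname{polylog}M$ |
| Routing over any stable rule, upper bound | $4K\ln(2K)$ | $2K^2$ |

Our main contributions are:

1. We determine the randomized ratio of routing over L-LRU up to a factor $K^{o(1)}$, from two workers with large caches to many workers with small caches. The benchmark also uses L-LRU, so the loss is due to routing alone.
2. We show that the worst-case exponents in $K$ are exactly 1 for randomized routers and 2 for deterministic routers, under every stable rule. Randomizing the router improves the exponent, while randomizing eviction alone does not.
3. We give a general reduction from an online game on circuits to routing, with polylogarithmic overhead for the circuits we use.

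## 2 Background

**KV Cache Management.** Paging with $k$ slots has deterministic ratio $k$ and randomized ratio $\Theta(\log k)$ (Sleator and Tarjan, 1985; Fiat et al., 1991). Dallot et al. (2024) obtain the same bounds when cached items have dependencies, which covers one prefix cache. Wu et al. (2026) analyze its dependence on query length and batch size.

**KV Cache-Aware Load Balancing.** Miao et al. (2026) give an asymptotically optimal joint policy in a stochastic model. Vaze and Moharir (2016) study caches that must each serve one request per time slot. Qin and Etesami (2020) compare several bundle caches with a single offline cache. These results do not give the ratio studied here.

**Related Techniques.** Our clause gadget follows the graph balancing reduction of Ebenlendr et al. (2014), and encoding constraints in digits is classical (Garey and Johnson, 1979). The closest construction is that of Deppert et al. (2026). They combine large anchoring jobs, digit encodings, and a binary tree so that one arrival changes the optimal schedule on every machine. We need more, because the online algorithm must rebuild repeatedly while the offline algorithm does not. Bhattacharya et al. (2023) study this kind of competitive recourse for fractional packing and covering. Our randomized construction borrows the variable-by-variable evaluation of polynomials from the sum-check protocol (Lund et al., 1992). Spreading cost by permuting identical servers appears in Daneshvaramoli et al. (2026).

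## 3 Formal Problem Formulation and Theoretical Analysis

### 3.1 Online Formulation

We use the model of Wu et al. (2026) with equal capacities. Tokens are the non-root nodes of a prefix tree of unbounded degree. A query $\Gamma_j$ is a root path of at most $B$ tokens. Each worker has an initially empty, prefix-closed cache of at most $B$ tokens. The worker receiving a query loads its missing tokens, evicting leaves outside that path when necessary.

As in their analysis, hits are free and each loaded token is one *miss*. The *makespan* is the largest number of misses on a worker.

For an eviction rule $\mathcal E$, let $\mathrm{OPT}_{\mathcal E}$ be the least expected makespan of an offline assignment. Let $\mathrm{OPT}_*\le\mathrm{OPT}_{\mathcal E}$ be the optimum when evictions are also chosen offline. A router is $\alpha$-competitive over $\mathcal E$ if, on every fixed query sequence, its expected makespan is at most $\alpha\,\mathrm{OPT}_{\mathcal E}$ plus a constant independent of the sequence. Write $\mathrm{CR}^{\rm rand}_{\mathcal E}$ and $\mathrm{CR}^{\rm det}_{\mathcal E}$ for the optimal ratios.

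A deterministic router is a function of the queries seen so far. A randomized router also has coins, which may include those of an online eviction rule. Routers that inspect the caches are therefore covered.

### 3.2 Theoretical Limitations of Online Routing

**Stable Eviction.** L-LRU evicts the least recently used leaf. RLT marks accessed tokens, evicts a random unmarked leaf, and clears the marks upon reaching $B+1$ of them. We keep the path in service marked at a clearing.

An interval of queries is *light* for a worker if the worker accesses at most $B$ distinct tokens in it. A rule is *stable* if it always incurs at most $2B$ misses in a light interval. All proofs appear in Appendix A.

**Lemma 1.**

(a) In a light interval, L-LRU never evicts a token that it has already accessed in that interval.

(b) Suppose a token with no children is requested at an L-LRU worker, and its next request there is a hit. Then the worker accesses at most $B$ distinct tokens from the first request through the second.

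(c) L-LRU and RLT are stable.

**The Pinning Game.** Consider a Boolean circuit with $n$ wires, $g$ gates of fan-in at most two, and a designated set of *core* wires. Its *size* is $2n+4g$. A *state* assigns values to all wires consistently with the gates.

For $s\ge2$, an *$s$-layout* gives each wire a *home* in a rooted tree of depth at most $s$, such that:

- each node is home to at most $s$ wires;
- each wire meets at most $s$ gates;
- the homes of the wires of any gate lie on one root path.

The game is played in epochs of fixed length. In each step, the adversary pins some wires to values, and the player answers with a state obeying the current pins. The first step of an epoch is a *reset* and has no pins. The player is charged one for every core wire it changes in a non-reset step.

A *witness* is an offline sequence of states that obeys the pins and changes core wires only at resets. It pays one for every wire it changes, including at resets.

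The circuit has *randomized gap* $G$ if there is $F>0$ with the following property. For every $H$, some random sequence of $H$ epochs always has a witness paying at most $F$ in each epoch, and charges every player at least $GFH$ in expectation. *Deterministic gap* is defined in the same way, with a sequence chosen separately for each deterministic player.

**Lemma 2 (Embedding).** There is an absolute constant $\gamma$ with the following property. Suppose a circuit of size at most $M$ has an $s$-layout and randomized gap $G$, and $B\ge s^\gamma$. Then

(a) $\mathrm{CR}^{\rm rand}_{\text{L-LRU}}\ge GB/s^\gamma$;

(b) $\mathrm{CR}^{\rm rand}_{\mathcal E}\ge G/s^\gamma$ for every stable $\mathcal E$.

Part (b) holds even if each online worker has $B/s^\gamma$ extra tokens of cache. It also holds if, in addition, these workers evict with knowledge of the future that is hidden from the router. The same statements hold for deterministic gaps and routers.

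We next construct circuits whose gaps are nearly linear and nearly quadratic in their size.

**Lemma 3 (Randomized Gap).** For every power of two $q\ge4$ and every $d\ge1$, some circuit of size $q^{d+O(1)}$ has a $(d+q^{O(1)})$-layout and randomized gap $(q/4)^d/q^{O(1)}$.

**Lemma 4 (Deterministic Gap).** For every $d\ge1$, some circuit of size $O(d2^d)$ has an $O(d)$-layout and deterministic gap $\Omega(4^d/d)$.

Lemmas 2–4 give our lower bounds. Let $\lambda=\log_2(2M)$, let $C$ be a sufficiently large absolute constant, and put $\eta=2^{C\lambda/\log_2\lambda}=M^{o(1)}$.

**Theorem 1 (L-LRU).** For all $M\ge2$ and $B\ge\lambda^C$,
$$\mathrm{CR}^{\rm rand}_{\text{L-LRU}}\ge \frac{BM}{\eta},\qquad \mathrm{CR}^{\rm det}_{\text{L-LRU}}\ge \frac{BM^2}{\lambda^C}.$$

**Theorem 2 (General Eviction).** For all $M\ge2$, $B\ge\lambda^C$, and stable $\mathcal E$,
$$\mathrm{CR}^{\rm rand}_{\mathcal E}\ge \frac M\eta,\qquad \mathrm{CR}^{\rm det}_{\mathcal E}\ge \frac{M^2}{\lambda^C}.$$
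These bounds persist if each online worker has $B/\lambda^C$ extra tokens and evicts clairvoyantly as in Lemma 2.

The randomized bounds use a fixed input distribution. They therefore apply even to a router that has learned the distribution perfectly.

## 4 Methodology

A *plan* is a tuple $(A_1,\dots,A_M)$ of prefix-closed sets with at most $B$ tokens each. It *covers* a query if some $A_i$ contains the query. Both routers below start with the empty plan, switch plans when a query is uncovered, and send each query to a worker whose planned set contains it. They do not control eviction. Under a stable rule, each switch costs every worker at most $2B$ misses.

### 4.1 Weighted Plan Routing

We apply exponential weights (Blum and Burch, 2000) to lazy solutions, as Hwang (2026) does for generalized $k$-server on uniform metrics.

A *history* is a sequence of plans generated as follows. A covered query leaves the plan unchanged. An uncovered query is a *fault*. At a fault, choose $i$ uniformly and add the query to $A_i$. While $|A_i|>B$, delete a uniformly random leaf of $A_i$ outside the query.

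The *weight* of a history is its probability under this process times $2^{-\#\text{faults}}$. Let $\pi_j$ be the normalized weights after $j$ queries. We identify a history that covers the next query with its unique extension.

**Algorithm 1 (WPR).** Maintain one history. On query $\Gamma_j$:

1. Let $f_j$ be the probability under $\pi_{j-1}$ of a fault on $\Gamma_j$.
2. If the current history faults, redraw it from $\big(\pi_j-\pi_{j-1}\mathbf 1[\text{no fault on }\Gamma_j]\big)/f_j$.
3. Route according to its last plan.

**Theorem 3 (Randomized).** Over any stable rule, WPR has expected makespan at most $4K\ln(2K)\cdot\mathrm{OPT}_*$.

### 4.2 Phase Plan Routing

The deterministic router follows the phase method used by Avin et al. (2016) for online repartitioning.

**Algorithm 2 (PPR).** On an uncovered query:

1. If some plan covers this query and all earlier queries of the phase, switch to it.
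2. Otherwise, start a new phase with this query and switch to any plan covering it.

**Theorem 4 (Deterministic).** Over any stable rule, PPR has makespan at most $2K^2\cdot\mathrm{OPT}_*$.

Theorems 3 and 4 remain true if each query has an additional nonnegative cost independent of the worker. This accommodates hit and generation costs. Combining Theorems 1–4 gives the tight exponents.

**Corollary 1.** Let $K\to\infty$ with $M\ge2$ and $B\ge\lambda^C$. Then $\mathrm{CR}^{\rm rand}_{\text{L-LRU}}=K^{1\pm o(1)}$. If also $B=M^{o(1)}$, then every stable $\mathcal E$ satisfies
$$\mathrm{CR}^{\rm rand}_{\mathcal E}=K^{1\pm o(1)},\qquad \mathrm{CR}^{\rm det}_{\mathcal E}=K^{2-o(1)}.$$

## 5 Limitations and Conclusion

The logarithmic guarantee for one prefix cache does not extend to a cluster. In the worst case, routing costs a nearly linear factor in total memory with randomization and a nearly quadratic factor without it.

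Our hard inputs use long queries, free hits, and almost full caches, and the constant $C$ is large. They do not describe typical traffic. WPR and PPR establish the attainable ratios but are not computationally efficient. For large $B$, a factor of about $B$ remains open for deterministic routers and for randomized routing over RLT.

## A Theoretical Proofs

### A.1 Stable Eviction

**Proof of Lemma 1.** (a) At an eviction, the cache is full and another token of the interval is being loaded. Hence some cached token is never accessed in the interval, and neither are its descendants. A cached leaf at or below it is older than every token already accessed in the interval.

(b) The token remains an evictable leaf between the two requests. Thus no more recently accessed token is evicted, and its ancestors also stay cached. All these tokens are present at the second request.

(c) For L-LRU, use (a). RLT misses each token at most once between clearings. After a clearing in a light interval, only tokens of that interval are marked, so no second clearing occurs in it. ∎

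### A.2 Embedding Circuits in a Prefix Tree

This subsection proves Lemma 2. Every $O(1)$ exponent is absolute, and $\gamma$ is chosen large enough at the end.

**Items and roles.** Express each gate by at most four clauses with at most three literals each. A literal $\ell=(x,b)$ asserts $x=b$. Let $k_\ell\le4s$ be its number of occurrences, and put $\omega=4s+1$.

Each wire $x$ has three *classes* of *items*, all sharing its home:

- Class $\langle x\rangle$ contains a *light selector* of weight $0$ and a *heavy selector* of weight $\omega$.
- Each class $\ell=(x,b)$ contains two items, of weights $0$ and $1$, per occurrence of $\ell$.

Let $N=s(s+1)(8s+2)$. At most $N$ classes and $N$ items are homed on a root path. Working down from the root, give each class a *number* in $[N]$ and each item a *label* in $[N]$, with no number or label repeated along a root path.

Create exactly $M$ *roles* as follows, padding with idle roles. Each role $a$ has a site, a multiset $D_a$ of demanded classes, and a budget $\beta_a$.

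| Role | Site | Demand $D_a$ | Budget $\beta_a$ |
|---|---|---|---|
| Literal $\ell=(x,b)$ | home of $x$ | $\langle x\rangle$ once and $k_\ell$ copies of $\ell$ | $\omega$ |
| Clause with $j$ literals | deepest home of its wires | each of its literals once | $j-1$ |
| Idle | root | empty | $0$ |

Every class is demanded exactly as often as it has items. Each $D_a$ has at most $\omega$ elements and at most three distinct classes, all homed on the root path to the site of $a$.

Let $Z=\omega N^6+1$. A class numbered $\nu$, and each of its items, has *code*
$$Z^6+\sum_{e=1}^6\nu^eZ^{e-1}.$$
Codes add over multisets. Write $\tau_a=\operatorname{code}(D_a)$. Then $\tau_a<(|D_a|+1)Z^6$, and
$$\sum_a\tau_a=\operatorname{code}(\text{all items}).\tag{1}$$

**The prefix tree.** Put $\rho=(\omega+1)^2Z^6=s^{O(1)}$ and $R=\lfloor B/(10s)\rfloor$. Use the unit $u=1$ for part (a) and $u=\lfloor R/\rho\rfloor$ for part (b). We allow online caches of size $B+u-1$, which includes the extra memory in (b). Define
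$$r_a=u\big((\omega+1)\tau_a+\beta_a\big),\qquad\text{so that}\qquad r_a+u-1<u\rho\le R.$$

Replace each layout edge by a path of $R$ tokens, forming the *backbone*. Then attach the following disjoint pieces.

- For each item, attach a path of $u((\omega+1)\cdot\text{code}+\text{weight})$ tokens at its home.
- For each role $a$, attach a *stem* of $\lceil0.6B\rceil$ tokens at its site, and single-token *tips* at the end of the stem. The *anchor* of $a$ consists of the backbone down to its site, its stem, and its tips. Choose the number of tips so that the anchor has $B-r_a$ tokens.
- For each literal role, attach a *probe*, a path of $u$ tokens, at the end of its stem.

Each role has at least $B/4-1\ge B/5$ tips. Split them into *chunks* $0,\dots,N$, each of size at least
$$c=\lfloor B/(5(N+1))\rfloor\ge B/s^{O(1)}.$$
To request an item, tip, or probe is to query the root path ending at its last token. All these paths have at most $B$ tokens.

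**The queries.** A step of the game becomes $nB+2$ *rounds*, each of the form
$$\text{slot }0,\ \text{chunk }0,\ \text{slot }1,\ \text{chunk }1,\ \dots,\ \text{slot }N,\ \text{chunk }N.$$
Here chunk $k$ requests the $k$-th chunk of every role in a fixed order. A wire is *released* in a step if the step is a reset or the wire is not core.

- Slot $0$ requests the items of released wires in rounds 1 and 2. In later rounds, it requests the probes of the pinned literals.
- Slot $k\ge1$ requests all items labeled $k$, except that round 1 omits items of released wires.

A *window* is a run of $N+1$ consecutive slots. Every window requests every item, because a window meeting round 1 contains slot $0$ of round 1 or round 2.

**Claim 1.** Suppose the anchor of $a$ and the root paths of a set $J$ of items have at most $B+u-1$ tokens together. Then all items of $J$ are homed on the root path to the site of $a$, and $\operatorname{code}(J)\le\tau_a$. If equality holds, the classes of $J$ form exactly the multiset $D_a$.

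*Proof.* Any other home requires an additional backbone edge, which does not fit. Item lengths are multiples of $u$, so
$$(\omega+1)\operatorname{code}(J)+\operatorname{weight}(J)\le(\omega+1)\tau_a+\beta_a.\tag{2}$$
Since $\beta_a\le\omega$, we get $\operatorname{code}(J)\le\tau_a$.

Suppose equality holds. Then $|J|\le|D_a|\le\omega$, so neither sum has carries in base $Z$. The two multisets of class numbers therefore have equal power sums of degrees $0,\dots,6$. Sum the polynomial $\prod_\nu(X-\nu)^2$ over both multisets, where $\nu$ ranges over the at most three numbers in $D_a$. This shows that $J$ uses only those numbers. Summing their Lagrange interpolation polynomials gives equal multiplicities. Finally, numbers identify classes along a root path. ∎

**From a router to a player.** In any round, set $y_x=1$ if the worker receiving the first tip of role $(x,0)$ also receives the heavy selector of $x$ in that round. Otherwise set $y_x=0$. Call a round *feasible* if it is not among the first two of its step and every worker accesses at most $B+u-1$ distinct tokens in it.

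**Claim 2.** In a feasible round, $y$ is a state obeying the pins.

*Proof.* No worker can access two whole stems. There are $M$ roles and $M$ workers, so each worker accesses exactly one whole anchor. Each requested probe goes to the worker of its role. By (1) and Claim 1, every role $a$ receives exactly the classes $D_a$. As in (2), its weight is at most $\beta_a$, where a probe counts as weight one.

A literal $\ell$ is false under $y$ exactly when its role has the heavy selector. That role then receives no probe, and it takes all $k_\ell$ items of weight zero in class $\ell$. Hence pinned literals are true, and every clause containing a false literal receives weight one from it. The budget of each clause forces one of its literals to be true. ∎

The player answers each step with $y$ from its first feasible round. If there is none, it uses a default state obeying the pins. This is a legal online player, since it depends only on routing decisions through the current step. It is deterministic if the router is. A step with no feasible round contains at least $nB$ misses, whatever the evictions.

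Let $\mu$ be the total number of online misses.

**Claim 3.** Under arbitrary evictions, the player is charged at most $2\mu/u$.

*Proof.* Suppose two consecutive steps have feasible rounds, and $y_x$ differs between the chosen rounds. Consider the worker with the heavy selector of $x$ in the later round. In the earlier round, it had either another stem, or the same role and the light selector. In both cases it accesses at least $B+2u$ distinct tokens over the two rounds, so it misses at least $u$ times in the two steps.

Different wires give different workers. The misses in the two steps are therefore at least $u$ times the number of changed wires. This also holds if either step has no feasible round. Summing counts each miss at most twice. ∎

The next claim gains a factor of nearly $B$ under L-LRU. Moving a core item requires an overloaded worker somewhere, and an overloaded worker misses a whole chunk.

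**Claim 4.** Under L-LRU with $u=1$, the player is charged at most $s^{O(1)}\mu/B$.

*Proof.* Take consecutive rounds $j,j+1$ of the whole sequence, neither among the first two rounds of a reset. Let $I$ consist of rounds $j-1,j,j+1$. Let $\mu_I$ count the misses in $I$, and put $\theta=\mu_I/c$. We show that $y$ changes on at most $s^{O(1)}\theta$ core wires between rounds $j$ and $j+1$.

*Most roles have their own worker.* Call a worker *busy* if it misses at least $c$ times in $I$. There are at most $\theta$ busy workers. A worker with $m$ misses accesses at most $B+m$ distinct tokens. Since $c\le B/10$, a non-busy worker receives tips of at most one role, and busy workers together receive tips of at most $2\theta$ roles.

The remaining roles use disjoint nonempty sets of workers, so at most $2\theta$ of them use more than one. Thus at least $M-4\theta$ roles are *clean*: all their tips in $I$ go to a single non-busy worker.

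Call the other workers *dirty*. There are at most $4\theta$ of them, and together they access at most $5\theta B$ distinct tokens. Reaching a non-root home requires its incoming backbone edge. Hence at most $N(4+5B/R)\theta$ distinct items are sent to dirty workers in $I$. Their total code is at most $s^{O(1)}\theta$.

*Most clean roles are filled exactly.* Rounds $j$ and $j+1$ contain windows $W_0,\dots,W_{N+1}$, in order. The first consists of the slots of round $j$, and the last of the slots of round $j+1$. For a clean role $a$, let $J_a(W)$ be the set of items its worker receives in window $W$.

Each window lies between two successive copies of one chunk, both in $I$. The worker misses fewer than $c$ times, so it hits a tip in the second copy. By Lemma 1(b), its anchor and the paths of $J_a(W)$ have at most $B$ tokens together. Claim 1 shows that $\tau_a-\operatorname{code}(J_a(W))$ is a nonnegative integer.

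Every item occurs in $W$. By (1), the sum of these integers over clean roles is at most the code of the items sent to dirty workers. Summing over windows, all but $s^{O(1)}\theta$ roles are clean and receive exactly the classes $D_a$ in every window. Call these roles *exact*.

*Exact roles keep their core items.* For an exact role, $J_a(W_k)$ and $J_a(W_{k+1})$ have equal size. They can differ only in items requested in slot $k$ of the two rounds. For $k\ge1$, at most one item labeled $k$ is homed on the root path to the site of $a$, so the sets are equal. For $k=0$, they can differ only in items of non-core wires. Thus a core wire $x$ keeps its value whenever role $(x,0)$ is exact.

Now sum over the pairs of consecutive rounds leading from each step's chosen round to that of the next non-reset step. Each miss lies in at most three intervals $I$. For a step without a feasible round, use its last round in this sum. Substituting the default state then adds at most $2n$ to the charge, and there are at most $\mu/(nB)$ such steps. ∎

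**The offline router.** A state determines a placement of the items. A true literal takes its light selector, its items of weight one, and its probe. A false literal takes its heavy selector and its items of weight zero. For each occurrence of a literal, the remaining item goes to the clause. All budgets are respected, so the resulting set $A_a$ of tokens for role $a$, including its anchor, has size at most $B$.

Fix a witness and give each role a worker. In round 1 of a step, route items according to the previous state of the witness. In later rounds, use its current state. Tips and probes always go to their own roles. Changing one wire updates at most $4s+2$ sets $A_a$. Under a stable rule, a worker pays at most $2B$ initially and $\kappa=2B$ per update.

Under L-LRU with $u=1$, we may take $\kappa=\rho$. At an update, the worker accesses only its old set through the end of round 1. It accesses only its new set from the end of slot $0$ in that round, because unreleased items keep their placement. These two light intervals overlap in a stretch that accesses the whole anchor. By Lemma 1(a), the anchor is never evicted. Each of the at most $r_a<\rho$ other tokens is missed at most once per interval.

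It remains to balance this cost. Put $Y=\kappa(4s+2)F$, and divide $H=h^2$ epochs into $h$ equal blocks. In each block, assign roles to workers by an independent uniform cyclic shift. A worker's load is at most $2Bh$ plus a sum of $h$ independent variables in $[0,Yh]$, each with mean at most $Yh/M$. This sum has variance at most $Y^2h^3$. By Chebyshev's inequality and a union bound, some choice of shifts has makespan at most
$$YH/M+Y\sqrt{2M}\,h^{3/2}+2Bh=YH/M+o(H).\tag{3}$$

**Proof of Lemma 2.** The online makespan is at least $\mu/M$, and the player's expected charge is at least $GFH$. For (a), Claim 4 gives $\mathbb E\mu\ge GFHB/s^{O(1)}$, while $Y=s^{O(1)}F$. For (b), Claim 3 gives $\mathbb E\mu\ge uGFH/2$, while $u\ge B/s^{O(1)}$ and $Y=O(sBF)$. Compare with (3) and let $H\to\infty$, which removes any additive constant. ∎

### A.3 Lower Bounds for Routing

**Proof of Lemma 3.** Let $\mathbb F$ be the field with $q$ elements. Put $w=q/2$, and fix $T\subset\mathbb F$ with $|T|=w$. Take the complete $q$-ary tree of depth $d$, whose nodes are strings over $\mathbb F$. Every node $v$ has a register $z_v\in\mathbb F$, written in binary. Leaf registers are inputs and form the core.

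Each internal node $v$ has another input $\sigma_v\in\mathbb F$. A subcircuit of size $q^{O(1)}$ interpolates the polynomial $g_v$ of degree less than $q$ with $g_v(a)=z_{va}$ for all $a\in\mathbb F$. It outputs
$$z_v=g_v(\sigma_v),\qquad \mathrm{ok}_v=\mathbf 1[\deg g_v<w].$$
The home of each non-root register $z_v$ is the parent of $v$. All other wires of the subcircuit at $v$ have home $v$. This gives the stated size and layout.

In each epoch, draw a fresh uniform polynomial $f$ in $d$ variables, of degree less than $w$ in each. After the reset, run through all $t\in T^d$ in counting order, with $t_1$ changing fastest and $t_d$ slowest. At step $t$, pin every $\mathrm{ok}_v$ to $1$, pin $\sigma_v$ to $t_{k+1}$ at depth $k$, and pin the root register to $f(t)$.

*Witness.* At the reset, set each leaf register to the value of $f$ at that leaf, and set the inputs $\sigma_v$ for the first $t$. At step $t$, a node $v$ of depth $k$ then has
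$$z_v=f(v,t_{k+1},\dots,t_d),$$
and all pins hold. Its subcircuit changes only when $(t_{k+1},\dots,t_d)$ changes, which happens at most $w^{d-k}$ times. Since $\sum_{k<d}q^kw^{d-k}\le q^d$, we may take $F=q^{d+O(1)}$.

*Player.* Consider two states obeying the pins on $\sigma$ and $\mathrm{ok}$. If they differ at an internal register $z_v$, their polynomials $g_v$ are distinct and have degree less than $w$. The states therefore differ at more than $w$ children of $v$. By induction, states with different root values differ in at least $w^d$ leaf registers.

Consequently, from its previous state, the player can reach at most one root value by changing fewer than $w^d/2$ leaf registers. Evaluation on $T^d$ is a bijection from our polynomials to $\mathbb F^{T^d}$, so $f(t)$ is uniform given the past. The expected charge is at least $w^d/4$ per pinned step, and hence $w^{2d}/4$ per epoch. Dividing by $F$ gives the gap. ∎

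**Proof of Lemma 4.** Let $m=2^d$, and take a complete binary tree with leaves $j\in[m]$. The root has an input $\xi=(\xi_1,\xi_2)\in[m]^2$, and every other node copies it from its parent. The input and its copies form the core.

For $i\in\{1,2\}$, leaf $j$ has an input bit $e_{ij}$ and computes
$$p_{ij}=[\xi_i\ne j]\vee e_{ij}.$$
Using OR gates along the tree, the root computes
$$\mathrm{alarm}=\Big(\bigvee_j e_{1j}\Big)\wedge\Big(\bigvee_j e_{2j}\Big).$$
Each $e_{ij}$ and each non-root partial OR has its home at the parent of its node. Other wires have their home at their own node. This is an $O(d)$-layout of a circuit of size $O(dm)$.

An epoch has $m^2/2$ tests after the reset. If the player currently has $\xi=\zeta$, the next test pins $p_{1\zeta_1}=p_{2\zeta_2}=1$ and $\mathrm{alarm}=0$. These pins can be obeyed exactly when $\xi\ne\zeta$. The player must therefore change all $m$ leaf copies, and it is charged at least $m^3/2$ per epoch.

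At least $m^2/2$ pairs are never tested in the epoch. Each test shares a coordinate with at most $2m$ pairs. Hence some untested pair $\xi^*$ shares a coordinate with at most $2m$ tests.

The witness adopts $\xi^*$ at the reset. It keeps every $e_{ij}$ at zero, except that it sets $e_{i\zeta_i}=1$ during a test with $\zeta_i=\xi_i^*$. At most one coordinate matches, so the alarm stays off. Each matching test costs $O(d)$ wire changes. Thus $F=O(dm)$, and the gap is $\Omega(m^2/d)$. ∎

**Proof of Theorems 1 and 2.** First let $M$ exceed a sufficiently large constant. In Lemma 3, take the power of two $q\in[2\lambda,4\lambda)$ and the largest $d$ for which the size is at most $M$. Then $q^d\ge M/\lambda^{O(1)}$ and $d\le\lambda/\log_2\lambda$. We obtain $s=\lambda^{O(1)}$ and gap $M/2^{O(\lambda/\log\lambda)}$.

In Lemma 4, take $2^d=\Theta(M/\lambda)$. We obtain $s=O(\lambda)$ and gap $\Omega(M^2/\lambda^3)$. Apply Lemma 2 to both circuits.

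For the remaining $M\ge2$, use one core wire and no gates, and pin the wire to a random value after each reset. This circuit has size $2$, a $2$-layout, and both gaps at least $1/2$. Lemma 2 gives the claims once $C$ is large enough. ∎

### A.4 Competitive Ratios of WPR and PPR

Let $\mu^*$ be the least total number of misses over all offline assignments and evictions. Then $\mu^*\le M\cdot\mathrm{OPT}_*$.

**Proof of Theorem 3.** We first find a history that adds at most $\mu^*$ tokens. Let $V_i$ be the caches of a schedule attaining $\mu^*$, after it serves the current query, and put $\Psi=\sum_i|V_i\setminus A_i|$. Each miss of this schedule raises $\Psi$ by at most one.

At a fault, choose the worker $i$ used by the schedule. Every added token lowers $\Psi$ by one. If $|A_i|>B$, then $A_i\setminus V_i$ is nonempty. It contains a leaf of $A_i$, since $V_i$ is prefix-closed. This leaf is outside the query, and deleting it preserves $\Psi$.

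The resulting history adds at most $\mu^*$ tokens, so it has at most $\mu^*$ faults and $\mu^*$ deletions. A fault has $M$ choices and a deletion has at most $B$. The history's weight is therefore at least $(2K)^{-\mu^*}$.

Query $j$ multiplies the total weight by $1-f_j/2$. Hence
$$(2K)^{-\mu^*}\le\prod_j(1-f_j/2),\qquad\text{and so}\qquad\sum_jf_j\le2\mu^*\ln(2K).$$

A history that does not fault keeps its weight, so its normalized weight does not decrease. The expression in step 2 of WPR is therefore a probability distribution. By induction, the maintained history has law $\pi_j$, and WPR switches with probability $f_j$ on query $j$. Its expected makespan is at most
$$2B\sum_jf_j\le4B\mu^*\ln(2K)\le4K\ln(2K)\cdot\mathrm{OPT}_*.\qquad∎$$

**Proof of Theorem 4.** Plans are prefix-closed, so a query causing a switch ends at a token not seen earlier in its phase. A phase is covered by one plan and has at most $K$ distinct tokens. It therefore has at most $K$ switches.

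Every offline schedule misses on the first query. It also misses after the first query of each completed phase and no later than the first query of the next. Otherwise, its caches would form a plan covering the phase together with that next query. There are thus at most $\mu^*$ phases, and the makespan is at most $2BK\mu^*\le2K^2\cdot\mathrm{OPT}_*$. ∎

**Additional costs.** Suppose the queries have worker-independent costs with total $P$. These add at most $P$ to either router's makespan, while $M\cdot\mathrm{OPT}_*\ge P+\mu^*$. The coefficients of $\mu^*$ in both proofs are at least one, so both ratios are unchanged.
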